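\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{remark}{Remark}
\newtheorem{lemma}[remark]{Lemma}
\newtheorem{theorem}[remark]{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem*{methodA}{Method 1}
\newtheorem*{methodB}{Method 1$'$}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\def\hP{\hat{P}}
\def\bP{\bar{P}}
\def\hH{\hat{H}}
\def\bH{\bar{H}}
\def\bmu{\bar{\mu}}
\def\bc{\mathbf{c}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\TT{\mathcal{T}}
\def\Id{\mathrm{I}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of Feedback Gain Convergence in Stochastic MPC with Discounted Probabilistic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the stochastic Model Predictive Control (MPC) law of Yan, Goulart and Cannon, which imposes a discounted chance constraint on a linear system and selects its feedback gain online from a family indexed by a weight. We give a short proof of their theorem that the gain converges almost surely to the LQ-optimal gain when the largest admissible weight is selected at each step. The hypotheses are theirs: controllability, observability, i.i.d.\ disturbances with positive definite covariance, and a weight that ranges over an interval. The proof consists of a compactness argument, a symmetrisation and Markov's inequality, and it needs no monotonicity, concavity or Lipschitz property of the family. The original paper also writes the selection rule in a second form, which it takes to be equivalent. Under that form, we show that the weight converges to its LQ value if and only if this value maximises the covariance term of the constraint. An example shows that this condition can fail.
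\end{abstract}

\begin{IEEEkeywords}
Model predictive control, chance constraints, gain selection, coupled Riccati equations, stochastic convergence.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{S}{tochastic} MPC laws commonly optimise a finite sequence of perturbations to a linear feedback law. The choice of feedback gain is a compromise, since the gain that minimises the cost may make the constraints infeasible. One can therefore start with a cautious gain and revise it online, and it is then natural to ask whether the LQ-optimal gain $K_{LQ}$ is eventually recovered.

For a fixed gain, closed loop guarantees are obtained by constraint tightening in \cite{Lorenzen17} under bounded disturbances. In \cite{YGC18} the disturbance bound is removed by discounting future violation probabilities. Convergence of stochastic MPC to a terminal control law is studied in \cite{Munoz19}, and feedback policies are optimised online in \cite{Bartos25} for Gaussian disturbances.

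Yan, Goulart and Cannon \cite{YGC22} extend \cite{YGC18} with a family of gains $L(\mu)$, where $\mu\in(0,1]$ weights the cost against the constraint and $L(1)=K_{LQ}$. Slack in the constraint is used at each step to increase the current weight $\bmu_k$. Their main new theorem \cite[Theorem~10]{YGC22} states that $\bmu_k\to1$ almost surely if the weight may vary continuously. Its proof, the only one we know of, passes through monotonicity, concavity and then, by a perturbation analysis, Lipschitz continuity of the associated cost matrices \cite[Lemmas~6--8]{YGC22}. It continues with a bound on the probability of a small slack \cite[Lemma~9]{YGC22}, a division of time into blocks and the Borel--Cantelli lemma.

The gains $L(\mu)$ combine a discounted and an undiscounted cost. Criteria with several discount factors need not have stationary optimal policies \cite{Feinberg94}, and a stationary backward recursion gives an equilibrium in the sense of \cite{Strotz55}, which need not be an optimum. For continuous-time linear-quadratic problems, such equilibria are studied in \cite{Cai21} on finite horizons and in \cite{Chen26} on infinite horizons. This distinction matters here because the monotonicity lemma of \cite{YGC22} is deduced from optimality.

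We work under the assumptions of \cite{YGC22}, recalled in Section~\ref{sec:problem}, and make the following contributions:
\begin{itemize}
\item We prove the convergence theorem from two short lemmas for the rule that selects the largest admissible weight. This is the form of the rule used in the proof in \cite{YGC22}.
\item The same argument identifies the limit under the second form of the rule given in \cite{YGC22}. The limit is $1$ exactly when $\mu=1$ maximises the covariance term of the constraint.
\item We show by example that this condition, and hence the monotonicity lemma, can fail. The theorem is therefore false in general for the second form.
\end{itemize}

From \cite{YGC22} we keep the observation that the accumulated slack is bounded for as long as $\bmu_k<1$. The other tools are classical: continuity from uniqueness and compactness, symmetrisation \cite[Section~V.5]{Feller71}, and the exponential form of Markov's inequality. The resulting estimate is of the kind obtained for random walks in \cite{Stein46}. We neither use nor re-examine the results of \cite{YGC22} on recursive feasibility, stability and constraint satisfaction.

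Section~\ref{sec:problem} describes the controller, and Section~\ref{sec:continuity} shows that its gains depend continuously on the weight. Convergence is proved in Section~\ref{sec:selection}. Section~\ref{sec:example} gives the example and Section~\ref{sec:conclusion} concludes. The Appendix verifies that the gains are well defined, a point for which \cite{YGC22} refers to standard dynamic programming.

\textit{Notation}: We write $\|x\|_P^2:=x^\top Px$ and use $\preccurlyeq$ for the semidefinite order. A matrix is strictly stable if its spectral radius is less than $1$. Expectation conditional on $\omega_0,\ldots,\omega_{k-1}$ is denoted $\EE_k$. Results and equations of \cite{YGC22} are numbered as in its arXiv version, and we drop the subscript from its $L_\infty$, $\bP_\infty$, $\hP_\infty$.

\section{Problem Description}\label{sec:problem}
The system is
\begin{equation}\label{eq:system}
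x_{k+1}=Ax_k+Bu_k+\omega_k ,
\end{equation}
where $x_0$ is given and the disturbances $\omega_k$ are i.i.d.\ with zero mean and covariance $\Omega\succ0$. The stage cost is $\|x_k\|_Q^2+\|u_k\|_R^2$ with $Q\succcurlyeq0$ and $R\succ0$. The chance constraint is $\sum_{k\geq0}\gamma^k\PP\{\|Cx_k\|\geq1\}\leq e$ with $\gamma\in(0,1)$.

\begin{assumption}\label{as:system}
The pairs $(A,B)$ and $(A,Q^{1/2})$ are respectively controllable and observable.
\end{assumption}

\subsection{Feedback gains}
For a weight $\mu\in(0,1]$, the gain $L=L(\mu)$ and the matrices $\bP=\bP(\mu)\succcurlyeq0$ and $\hP=\hP(\mu)\succcurlyeq0$ solve
\begin{subequations}\label{eq:family}
\begin{align}
\bP&=C^\top C+\gamma\Phi^\top\bP\Phi, \label{eq:Pbar}\\
\hP&=Q+L^\top RL+\Phi^\top\hP\Phi, \label{eq:Phat}\\
0&=\mu\bigl(RL+B^\top\hP\Phi\bigr)+(1-\mu)\bigl(\gamma B^\top\bP\Phi\bigr), \label{eq:L}
\end{align}
\end{subequations}
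where $\Phi:=A+BL$. These are equations (38)--(40) of \cite{YGC22}, since \eqref{eq:L} is equivalent to
\[
L=-(\mu R+B^\top\Sigma B)^{-1}B^\top\Sigma A,\quad \Sigma:=\gamma(1-\mu)\bP+\mu\hP .
\]
For $\mu=1$, \eqref{eq:Phat}--\eqref{eq:L} is the algebraic Riccati equation, so $L(1)=K_{LQ}$. For every $L$, the pair $(\Phi,(Q+L^\top RL)^{1/2})$ is observable by Assumption~\ref{as:system}. Hence, by Lyapunov's theorem, \eqref{eq:Phat} with $\hP\succcurlyeq0$ implies that $\Phi$ is strictly stable and $\hP\succ0$.

\subsection{Online MPC optimisation}
Fix a horizon $N\geq1$. For a perturbation sequence $\bc=(c_0,\ldots,c_{N-1})$, extended by $c_i=0$ for $i\geq N$, let $\bar{x}_0=x$ and $\bar{x}_{i+1}=\Phi(\mu)\bar{x}_i+Bc_i$, and define
\[
V_\mu(x,\bc):=\sum_{i=0}^\infty\gamma^i\|C\bar{x}_i\|^2,\quad
g(\mu):=\frac{\gamma}{1-\gamma}\tr\bigl(\Omega\bP(\mu)\bigr).
\]
These are the nominal term and the covariance term of the Chebyshev bound on the chance constraint. The matrix of the quadratic form $V_\mu$ is called $W_1$ in \cite{YGC22}.

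At time $k$ the controller holds a weight $\bmu_k$, the gain $K_k=L(\bmu_k)$ and a threshold $\varepsilon_k$, with $\varepsilon_0=e$. It chooses $\bc_k$ to minimise the predicted cost subject to
\begin{equation}\label{eq:mpc}
V_{\bmu_k}(x_k,\bc_k)+g(\bmu_k)\leq\varepsilon_k
\end{equation}
and applies $u_k=K_kx_k+c_{0|k}$, where $c_{0|k}$ is the first element of $\bc_k$. We only use the fact that $\bc_k$ is \emph{causal}, that is, a measurable function of $\omega_0,\ldots,\omega_{k-1}$. Any causal choice may therefore be made if \eqref{eq:mpc} is infeasible.

For $k\geq1$ the threshold is
\[
\varepsilon_k:=V_{\bmu_{k-1}}(x_k,E\bc_{k-1})+g(\bmu_{k-1}),
\]
where $E\bc:=(c_1,\ldots,c_{N-1},0)$. A weight $\mu$ is \emph{admissible} at time $k$ if $\min_{\bc}V_{\bmu_{k-1}}(x_k,\bc)+g(\mu)\leq\varepsilon_k$. Equivalently,
\begin{equation}\label{eq:admissible}
g(\mu)\leq g(\bmu_{k-1})+s_k ,
\end{equation}
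where the \emph{slack} is $s_k:=\sigma_{\bmu_{k-1}}(x_k,E\bc_{k-1})$ and
\[
\sigma_\mu(x,\bc):=V_\mu(x,\bc)-\min_{\bc'}V_\mu(x,\bc').
\]
The minimum is a quadratic form in $x$, given by a Schur complement, so $\sigma_\mu$ is a nonnegative quadratic form in $(x,\bc)$. In particular, $\bmu_{k-1}$ is always admissible at time $k$. The next assumption is Assumption~2 of \cite{YGC22}.

\begin{assumption}\label{as:interval}
An initial weight $\bmu_0\in(0,1]$ is given, and later weights are selected from the whole interval $[\bmu_0,1]$.
\end{assumption}

\section{Continuity of the Feedback Gains}\label{sec:continuity}
In \cite{YGC22}, the triple $(L,\bP,\hP)$ is defined as the common limit, from all positive semidefinite initial values, of an iteration whose fixed points are the solutions of \eqref{eq:family}. That definition presupposes the following fact.

\begin{lemma}\label{lem:defined}
Under Assumption~\ref{as:system}, for each $\mu\in(0,1]$ the equations \eqref{eq:family} have exactly one solution with $\bP,\hP\succcurlyeq0$.
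\end{lemma}

Since textbook dynamic programming concerns a single discount factor, we prove Lemma~\ref{lem:defined} in the Appendix. A reader who accepts the definition of the gains in \cite{YGC22} can omit that proof. We do not need the iteration to converge.

The next lemma takes the place of \cite[Lemmas~6--8]{YGC22}.

\begin{lemma}\label{lem:continuous}
Under Assumption~\ref{as:system}, $L$, $\bP$, $\hP$ and hence $g$ are continuous on $(0,1]$.
\end{lemma}
\begin{IEEEproof}
Fix $K$ such that $\Phi_K:=A+BK$ is strictly stable. Let $M:=C^\top C+Q+K^\top RK$ and $S:=(1-\mu)\bP+\mu\hP\succcurlyeq\Sigma$. By \eqref{eq:L}, $L$ minimises $\mu L^\top RL+\Phi^\top\Sigma\Phi$ for fixed $\Sigma$. Comparing it with $K$ gives
\begin{equation}\label{eq:bound}
(1-\mu)C^\top C+\mu Q+\mu L^\top RL+\Phi^\top\Sigma\Phi\preccurlyeq M+\Phi_K^\top S\Phi_K .
\end{equation}
The left side equals $S$, so iterating yields
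\[
\mu L^\top RL\preccurlyeq\mu\hP\preccurlyeq S\preccurlyeq S_K:=\sum_{i=0}^\infty(\Phi_K^i)^\top M\Phi_K^i .
\]
Thus $(L(\mu_n),\hP(\mu_n))$ is bounded whenever $\mu_n\to\mu\in(0,1]$. The limit of any convergent subsequence satisfies \eqref{eq:Phat}, so its $\Phi$ is strictly stable. Along that subsequence, the solution $\bP(\mu_n)$ of the linear equation \eqref{eq:Pbar} therefore converges as well. The limiting triple solves \eqref{eq:family}, and by uniqueness it is $(L(\mu),\bP(\mu),\hP(\mu))$.
\end{IEEEproof}

\section{Dynamic Feedback Gain Selection}\label{sec:selection}
We first show that no causal choice of perturbations can keep the slack near zero. The reason is that the difference between two independent outcomes of the next state does not depend on that choice.

\begin{lemma}\label{lem:slack}
Let Assumption~\ref{as:system} hold, and suppose that $g$ is not constant. Then there is $\rho\in(0,1)$ such that
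\[
\EE\bigl\{\exp\bigl(-\sigma_\mu(y+\omega_0,\bc)\bigr)\bigr\}\leq\rho
\]
for all vectors $y$, $\bc$ and all $\mu\in[\bmu_0,1]$.
\end{lemma}
\begin{IEEEproof}
The matrix $G(\mu):=\gamma B^\top\bP(\mu)\Phi(\mu)$ is never zero. Otherwise both brackets in \eqref{eq:L} would vanish, the same triple would solve \eqref{eq:family} for every weight, and $g$ would be constant.

By Lemma~\ref{lem:continuous}, there is $\kappa>0$ such that $\gamma B^\top\bP(\mu)B\preccurlyeq\kappa\Id$ on $[\bmu_0,1]$. For $\bc'=(d,0,\ldots,0)$ we have
\begin{align*}
V_\mu(x,\bc')&=\|Cx\|^2+\gamma\|\Phi x+Bd\|^2_{\bP}\\
&\leq V_\mu(x,0)+2d^\top Gx+\kappa\|d\|^2 ,
\end{align*}
and taking $d=-Gx/\kappa$ shows that $\sigma_\mu(x,0)\geq\|Gx\|^2/\kappa$.

The parallelogram law gives
\[
\sigma_\mu(y+\omega_0,\bc)+\sigma_\mu(y+\omega_1,\bc)\geq\tfrac12\sigma_\mu(\omega_0-\omega_1,0).
\]
The two terms on the left are i.i.d., so
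\begin{multline*}
\bigl(\EE\bigl\{\exp\bigl(-\sigma_\mu(y+\omega_0,\bc)\bigr)\bigr\}\bigr)^2\\
\leq\EE\bigl\{\exp\bigl(-\|G(\mu)(\omega_0-\omega_1)\|^2/(2\kappa)\bigr)\bigr\}.
\end{multline*}
The right side depends only on $\mu$. It is less than $1$ because $\EE\{\|G(\omega_0-\omega_1)\|^2\}=2\tr(G\Omega G^\top)>0$, and it is continuous by Lemma~\ref{lem:continuous} and dominated convergence. Take $\rho^2$ to be its maximum on $[\bmu_0,1]$.
\end{IEEEproof}

\subsection{Gain selection method 1}
We state Method~1 of \cite{YGC22} as it is given in equation (43) of that paper. This is the form that is described in words there and used in its convergence proof.

\begin{methodA}
For $k\geq1$, let $\bmu_k$ be the largest $\mu\in[\bmu_0,1]$ satisfying \eqref{eq:admissible}.
\end{methodA}

We can now prove \cite[Theorem~10]{YGC22}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:system} and~\ref{as:interval} there is $\rho\in(0,1)$ such that, for every $x_0$ and every causal choice of the $\bc_k$, Method~1 satisfies
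\begin{equation}\label{eq:tail}
\PP\{\bmu_k\neq1\}\leq\exp\bigl(g(1)-g(\bmu_0)\bigr)\,\rho^k,\quad k\geq1 .
\end{equation}
With probability $1$, $\bmu_k=1$ and $K_k=K_{LQ}$ for all sufficiently large $k$.
\end{theorem}
\begin{IEEEproof}
Once $\mu=1$ is admissible, it is selected at that time and at all later times. If $g$ is constant this happens at $k=1$, so suppose that $g$ is not constant.

If $\bmu_k\neq1$, then $1$ is inadmissible at times $j=1,\ldots,k$. At each of these times $g(\bmu_j)=g(\bmu_{j-1})+s_j$, since otherwise a larger weight would be admissible by continuity. Hence
\begin{equation}\label{eq:budget}
\bmu_k\neq1\quad\Longrightarrow\quad s_1+\cdots+s_k<g(1)-g(\bmu_0).
\end{equation}
Lemma~\ref{lem:slack}, applied conditionally with $y=Ax_{j-1}+Bu_{j-1}$, gives $\EE_{j-1}\{\exp(-s_j)\}\leq\rho$. Therefore
\[
\EE\{\exp(-s_1-\cdots-s_k)\}\leq\rho^k ,
\]
and \eqref{eq:tail} follows from \eqref{eq:budget} by Markov's inequality. Letting $k\to\infty$ shows that the weight $1$ is reached almost surely.
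\end{IEEEproof}

The proof in \cite{YGC22} also yields a geometric bound. It relies on the design requirement that $L(\mu)$ differ from the gain obtained with $\mu=0$, which is not needed here.

\subsection{An alternative form of the method}
Equation (42) of \cite{YGC22} introduces the selection step in the following form.

\begin{methodB}
For $k\geq1$, maximise $g(\mu)$ over the $\mu\in[\bmu_0,1]$ satisfying \eqref{eq:admissible}, and let $\bmu_k$ be the largest maximiser.
\end{methodB}

The two forms agree if $g$ is non-decreasing, as asserted by \cite[Lemma~6]{YGC22}. The preceding proof determines the limit whether or not this is so.

\begin{theorem}\label{thm:second}
Let Assumptions~\ref{as:system} and~\ref{as:interval} hold, let the $\bc_k$ be causal, and let $\mu^\ast$ be the largest maximiser of $g$ on $[\bmu_0,1]$. Under Method~1$'$, with probability $1$, $\bmu_k=\mu^\ast$ for all sufficiently large $k$. In particular, $\bmu_k\to1$ almost surely if and only if $g(\mu)\leq g(1)$ for all $\mu\in[\bmu_0,1]$.
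\end{theorem}
\begin{IEEEproof}
Once $\mu^\ast$ is admissible, it is selected at that time and at all later times. At each earlier time $j$, the number $g(\bmu_{j-1})+s_j$ lies in $[g(\bmu_{j-1}),g(\mu^\ast))$. It is a value of $g$ by the intermediate value theorem, so it equals $g(\bmu_j)$. The proof of Theorem~\ref{thm:main} now applies with $\mu^\ast$ in place of $1$.
\end{IEEEproof}

\begin{remark}
As in \cite{YGC22}, we have taken $D=0$ in the constrained output $Cx+Du$. For general $D$, the output in $V_\mu$ changes accordingly, $C+DL$ replaces $C$ in \eqref{eq:Pbar}, and the second bracket of \eqref{eq:L} becomes $G=D^\top(C+DL)+\gamma B^\top\bP\Phi$. The proofs then hold with $C+DL$ on the left of \eqref{eq:bound}, $C+DK$ in $M$, $D^\top D+\gamma B^\top\bP B\preccurlyeq\kappa\Id$, and $[C~D]^\top[C~D]$ in place of $\diag(C^\top C,0)$ in the Appendix.
\end{remark}

\section{Numerical Example}\label{sec:example}
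This section shows that the condition in Theorem~\ref{thm:second} can fail. Let
\[
A=\begin{bmatrix}0&0&0&0\\3&0&0&0\\0&2&0&0\\2&0&0&0\end{bmatrix},\quad
B=\begin{bmatrix}1&0&0\\0&1&0\\0&0&1\\0&1&0\end{bmatrix},
\]
with $C=Q=\diag(0,0,1,1)$, $R=\Id$, $\Omega=\diag(200,1,1,1)$, $\gamma=10^{-3}$ and $N=2$. Assumption~\ref{as:system} holds. Write $x=(\xi_1,\ldots,\xi_4)$ and consider gains of the form
\[
Lx=\bigl(0,\,-(2+\theta)\xi_1,\,(\phi-2)\xi_2\bigr).
\]
Then $\Phi x=(0,(1-\theta)\xi_1,\phi\xi_2,-\theta\xi_1)$. With $p:=(2-\phi)^2+\phi^2$, equations \eqref{eq:Pbar} and \eqref{eq:Phat} give
\begin{align*}
\bP&=\diag\bigl(\gamma\theta^2+\gamma^2\phi^2(1-\theta)^2,\ \gamma\phi^2,\ 1,\ 1\bigr),\\
\hP&=\diag\bigl((2+\theta)^2+\theta^2+p(1-\theta)^2,\ p,\ 1,\ 1\bigr).
\end{align*}
With $\lambda:=\gamma(1-\mu)/\mu$, equation \eqref{eq:L} reduces to
\[
(2+\lambda)\phi=2,\quad (p+\lambda\gamma\phi^2)(1-\theta)=2+(2+\lambda)\theta .
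\]
At $\mu=1$ we obtain $\phi=1$ and $\theta=0$. At $\bmu_0:=1/2001$ we have $\lambda=2$, so $\phi=1/2$ and $\theta=(1+\gamma)/(13+\gamma)>1/13$. Consequently
\[
\tr\bigl(\Omega(\bP(\bmu_0)-\bP(1))\bigr)>\gamma\Bigl(\frac{200}{169}-\frac15-\frac34\Bigr)>0 .
\]
Thus $g(\bmu_0)>g(1)$, contrary to \cite[Lemma~6]{YGC22}. Method~1 reaches the weight $1$ in one step, whereas Method~1$'$ settles almost surely at a weight $\mu^\ast<1$.

Infeasibility plays no part in this failure. The inputs $u=(0,-2\xi_1,-2\xi_2)$ bring the nominal output to zero in one step and the nominal state to zero in two, so $\min_{\bc}V_\mu(x,\bc)=\|Cx\|^2$ for every $\mu$. Hence \eqref{eq:mpc} is feasible at all times if $e\geq\|Cx_0\|^2+g(\bmu_0)$.

\section{Conclusion}\label{sec:conclusion}
Under Assumptions~\ref{as:system} and~\ref{as:interval}, selecting the largest admissible weight recovers the LQ-optimal gain in finite time with probability $1$. Continuity of the gains ensures that all slack is spent until that time, and the disturbance supplies new slack whatever the perturbation sequence. Monotonicity in the weight is not required and does not hold in general. The selection rule should therefore maximise the weight itself, since maximising the covariance term can lead to a different limit.

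\appendices
\section{}
\subsection{Proof of Lemma~\ref{lem:defined}: existence}
For $\mu=1$, take the LQ-optimal $L$ and $\hP$ and solve \eqref{eq:Pbar}. For $\mu<1$ we combine an a priori bound with Brouwer's theorem, as is done for a related equation in \cite{Chen26}. Given $\bP,\hP\succcurlyeq0$, define $L$ by \eqref{eq:L}, and map $(\bP,\hP)$ to the right sides of \eqref{eq:Pbar} and \eqref{eq:Phat}. This map is continuous. Inequality \eqref{eq:bound}, which uses only \eqref{eq:L}, shows that it preserves the compact convex set
\[
\{(\bP,\hP):\ \bP,\hP\succcurlyeq0,\ (1-\mu)\bP+\mu\hP\preccurlyeq S_K\}.
\]
It therefore has a fixed point.

\subsection{Proof of Lemma~\ref{lem:defined}: uniqueness}
We work with state-input pairs $(x,u)$. Let $F:=[A~B]$ and $J:=[0~\Id]^\top$, so that $Ju=(0,u)$. To a solution of \eqref{eq:family} associate
\begin{align*}
\Psi&:=[\Id~L^\top]^\top F,\\
\hH&:=\mu\bigl(\diag(Q,R)+F^\top\hP F\bigr),\\
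\bH&:=(1-\mu)\bigl(\diag(C^\top C,0)+\gamma F^\top\bP F\bigr),
\end{align*}
together with $H:=\hH+\bH$ and $U:=J(J^\top HJ)^{-1}J^\top$. The matrix $\Psi$ is strictly stable, since its nonzero eigenvalues are those of $\Phi$. Also $\hH\succ0$ by observability, since a null vector has $u=0$, $Qx=0$ and $Ax=0$. Equations \eqref{eq:family} give
\begin{subequations}\label{eq:lifted}
\begin{align}
\hH-\Psi^\top\hH\Psi&=\mu\diag(Q,R),\label{eq:Hhat}\\
\bH-\gamma\Psi^\top\bH\Psi&=(1-\mu)\diag(C^\top C,0),\label{eq:Hbar}\\
J^\top H\Psi&=0.\label{eq:orth}
\end{align}
\end{subequations}

Consider two solutions for the same $\mu$, indexed by $j=1,2$, and let $X:=H_2-H_1$. It suffices to prove $X=0$. Indeed, \eqref{eq:L} reads $J^\top H[\Id~L^\top]^\top=0$, so $H$ determines $L$, which in turn determines $\bP$ and $\hP$.

The matrix $U_jH_j$ acts as the identity on the range of $J$, which contains the range of $\Psi_2-\Psi_1$. By \eqref{eq:orth}, it follows that
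\[
\Psi_2-\Psi_1=-U_1X\Psi_2=-U_2X\Psi_1 .
\]
Define $\TT Y:=\Psi_1^\top Y\Psi_2$, $Y_1:=\hH_1U_1X$ and $Y_2:=XU_2\hH_2$. Subtracting the two instances of \eqref{eq:Hhat} gives
\begin{align*}
\hH_2-\hH_1&=\TT(\hH_2-\hH_1)+\Psi_1^\top\hH_1(\Psi_2-\Psi_1)\\
&\qquad+(\Psi_2-\Psi_1)^\top\hH_2\Psi_2\\
&=\TT(\hH_2-\hH_1-Y_1-Y_2).
\end{align*}
Since $U_j\bH_j\Psi_j=-U_j\hH_j\Psi_j$, the same calculation with \eqref{eq:Hbar} gives $\bH_2-\bH_1=\gamma\TT(\bH_2-\bH_1+Y_1+Y_2)$. Solving these two equations and adding, we obtain
\begin{equation}\label{eq:X}
X=\sum_{i=1}^\infty(\gamma^i-1)\TT^i(Y_1+Y_2).
\end{equation}

Next we normalise both $\hH_j$ to the identity. With $\Lambda_j:=\hH_j^{1/2}$, replace
\begin{itemize}
\item $\Psi_j$ by $\Lambda_j\Psi_j\Lambda_j^{-1}$, and $U_j$ by $\Lambda_jU_j\Lambda_j$;
\item each of $\hH_j,\bH_j,H_j$ by $\Lambda_j^{-1}(\cdot)\Lambda_j^{-1}$;
\item each of $X,Y_1,Y_2$ by $\Lambda_1^{-1}(\cdot)\Lambda_2^{-1}$.
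\end{itemize}
Then \eqref{eq:X} still holds, $Y_1=U_1X$, $Y_2=XU_2$, and
\begin{equation}\label{eq:normal}
\begin{gathered}
\Psi_j^\top\Psi_j\preccurlyeq\Id,\quad \gamma\Psi_j^\top\bH_j\Psi_j\preccurlyeq\bH_j,\quad H_j=\Id+\bH_j,\\
U_jH_jU_j=U_j,\quad \Psi_j^\top H_jU_j=0 .
\end{gathered}
\end{equation}
In particular, $\TT$ is a contraction for $\langle Y,Y'\rangle:=\tr(Y^\top Y')$. For $r\in\{\gamma,1\}$, setting $Z:=\sum_{i\geq0}r^i\TT^iY$ gives $Y=Z-r\TT Z$, and hence
\begin{align}
\Pi_r(Y)&:=\langle Y,Y\rangle+2\sum_{i=1}^\infty r^i\langle Y,\TT^iY\rangle\nonumber\\
&=\langle Z,Z\rangle-r^2\langle\TT Z,\TT Z\rangle\geq0 .\label{eq:poisson}
\end{align}
This is the familiar positivity of the Poisson kernel of a contraction \cite{Nagy70}. From \eqref{eq:X}, \eqref{eq:poisson} and the parallelogram law,
\begin{align}
\langle Y_1+Y_2,X\rangle&=\tfrac12\Pi_\gamma(Y_1+Y_2)-\tfrac12\Pi_1(Y_1+Y_2)\nonumber\\
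&\leq\Pi_\gamma(Y_1)+\Pi_\gamma(Y_2).\label{eq:upper}
\end{align}
We claim that $\langle Y_j,X\rangle\geq\Pi_\gamma(Y_j)$, with equality only if $\TT Y_j=0$. Together with \eqref{eq:upper} this forces $\TT Y_1=\TT Y_2=0$, so that $X=0$ by \eqref{eq:X}.

It is enough to prove the claim for $j=1$, since the case $j=2$ follows by transposing and exchanging indices. Let $[Y,Y']:=\tr(Y^\top\bH_1Y')$ and $\TT^\ast Y:=\Psi_1Y\Psi_2^\top$. From \eqref{eq:normal},
\begin{align*}
\langle Y_1,X\rangle&=\langle Y_1,Y_1\rangle+[Y_1,Y_1],\\
\langle Y_1,\TT^iY_1\rangle&=-[Y_1,(\TT^\ast)^iY_1]\quad\text{for }i\geq1,\\
\gamma[\TT^\ast Y,\TT^\ast Y]&\leq[Y,Y]\quad\text{for all }Y .
\end{align*}
With $W:=\sum_{i\geq0}(\gamma\TT^\ast)^iY_1$, the identity used in \eqref{eq:poisson} therefore gives
\begin{align*}
\langle Y_1,X\rangle-\Pi_\gamma(Y_1)&=[Y_1,Y_1]+2\sum_{i=1}^\infty\gamma^i[Y_1,(\TT^\ast)^iY_1]\\
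&=[W,W]-\gamma^2[\TT^\ast W,\TT^\ast W]\\
&\geq(1-\gamma)[W,W]\geq0 .
\end{align*}
If the left side is zero, then $[W,W]=[\TT^\ast W,\TT^\ast W]=0$, so $\bH_1Y_1=\bH_1(W-\gamma\TT^\ast W)=0$. In that case $\Psi_1^\top Y_1=\Psi_1^\top H_1U_1X=0$, and hence $\TT Y_1=0$. This proves the claim and the lemma.

\end{document}
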